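\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Am}{A_{\max}}
\newcommand{\Adv}{\overline{A}}
\newcommand{\gap}{\textnormal{Nash-gap}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Policy Gradient Methods for Average-Reward Markov Potential Games\\
without Ergodicity or Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
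\maketitle

\begin{abstract}
We consider average-reward Markov potential games in which $N$ agents take
independent and simultaneous gradient steps. The guarantees of Cheng, Zhou, Kumar
and Tian (2024) require every policy to be ergodic. They are polynomial in a
mixing coefficient, a distribution mismatch coefficient and a hitting time, each
of which can be exponential in the size of the game. We show that a reward bonus
made of expected return times removes this polynomial dependence. In every weakly
communicating game with $S$ states and at most $A$ actions per agent, a
preconditioned policy gradient method with exact policy evaluation stops at an
$\epsilon$-Nash equilibrium within $72NS^2A(C_\Phi+\epsilon\Lambda)/\epsilon^2$
iterations. Here $C_\Phi\le N$ is the span of the potential, and $\Lambda$ is the
\emph{logarithm} of a condition number of the uniform policy. When agents only see
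the states and their own actions and rewards along one trajectory, we obtain
sample complexity $\tilde O(\mathrm{poly}(N,S,A,t_{\rm mix})/\epsilon^3)$. This
replaces $\tilde O(1/\epsilon^5)$ and contains no mismatch coefficient or hitting
time. A four-state game separates the exact method exponentially from the three
earlier algorithms, for all constant learning rates.
\end{abstract}

\section{INTRODUCTION}

In multi-agent reinforcement learning, several decision makers adapt to a shared
environment at the same time, so that each of them faces a moving target. Markov
potential games are one of the few classes in which simple independent updates are
known to reach a Nash equilibrium \citep{leonardos,zhangren,ding}. They include
all fully cooperative games.

For systems that run indefinitely, the quantity of interest is the long-run
average reward. \citet{cheng} gave the first theory of policy-based learning for
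potential games under this criterion. They proved that projected policy gradient,
proximal-Q and natural policy gradient (NPG) need $O(1/\epsilon^2)$ iterations to
find an $\epsilon$-Nash equilibrium, and that $\tilde O(1/\epsilon^5)$ samples
suffice.

The constants in those bounds are worst cases, over all policies, of how slowly
the chain mixes and how rarely a state is visited. They are infinite as soon as
one policy avoids a state that another policy visits, and they can be
exponentially large when finite. This paper asks whether simultaneous gradient
play has to pay for them. With exact evaluation, we find that an additive
logarithm is enough. With samples, only the mixing time remains.

\subsection{Contributions}
\begin{itemize}
\item We give an independent policy gradient method whose \emph{last iterate} is an
$\epsilon$-Nash equilibrium after $O(NS^2\Am(C_\Phi+\epsilon\Lambda)/\epsilon^2)$
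iterations in any weakly communicating game (Theorem~\ref{thm:oracle}). The bound
is polynomial in $N$, $S$, $\Am$, $1/\epsilon$ and the bit length of the transition
probabilities. We know of no earlier bound of this kind for gradient play in
average-reward potential games, even ergodic ones.
\item We give a single-trajectory method with sample complexity
$\tilde O(1/\epsilon^3)$ under a mixing assumption alone
(Theorem~\ref{thm:sample}). States may be arbitrarily rare or transient. All agents
run the same rule simultaneously, without communication or identifiers.
\item The main technical tool is a spanning-tree representation of the stationary
distribution. It bounds the curvature of the potential with no reference to the
transition kernel. It also shows that the agents' return-time bonuses, although
different from one another, are derivatives of one common function.
\end{itemize}

\paragraph{Comparison with Previous Works}
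Let $\nu^\pi$ be the stationary distribution of the chain $P_\pi$. The bounds of
\citet{cheng} involve $D=\max_{\pi,\pi'}\|\nu^\pi/\nu^{\pi'}\|_\infty$, the least
visiting rate $1-\Gamma=\min_{\pi,s}\nu^\pi(s)\le1/S$, and the largest inverse
absolute spectral gap $\kappa_0$ over all policies. Their NPG bound also needs
isolated stationary points and a constant $c$ that depends on the run.
Table~\ref{tab} lists the results.

Under their assumption, $\Lambda\le\log(2D\kappa_0)$, and the problem is trivial
unless $\epsilon\le C_\Phi$. Theorem~\ref{thm:oracle} therefore improves each of
the first two rows by a factor of order at least
$\sqrt S D\kappa_0^2/\log(2D\kappa_0)$. The same holds for the third row when the
initial Q-values have no ties, because then $c\le1/\Am$, while
$D\le1/(1-\Gamma)$ always holds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lll}
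\hline
Method & Assumption & Complexity\\ \hline
\multicolumn{3}{l}{\emph{Iterations, up to constants}}\\
Cheng et al., policy gradient & ergodic &
 $NC_\Phi S^{5/2}\Am D^2\kappa_0^2/\epsilon^2$\\
Cheng et al., proximal-Q & ergodic &
 $NC_\Phi S^{3/2}\Am D\kappa_0^2/((1-\Gamma)\epsilon^2)$\\
Cheng et al., NPG & ergodic &
 $\frac{NC_\Phi S^{3/2}\kappa_0^2}{c(1-\Gamma)^2\epsilon^2}
 \min\{\Am,\frac{S^2\kappa_0}{(1-\Gamma)^{7/2}}\}$\\
Theorem~\ref{thm:oracle} & weakly communicating &
 $N(C_\Phi+\epsilon\Lambda)S^2\Am/\epsilon^2$\\ \hline
\multicolumn{3}{l}{\emph{Samples, up to logarithms}}\\
Cheng et al., policy gradient & ergodic &
 $N^3C_\Phi S^7\Am^5D^3\kappa_0^9/((1-\Gamma)^{3/2}\epsilon^5)$\\
Cheng et al., proximal-Q & ergodic &
 $N^3C_\Phi S^{7/2}\Am^3D\kappa_0^5/((1-\Gamma)^{5/2}\epsilon^5)$\\
Theorem~\ref{thm:sample} & mixing time $\tau$ &
 $N(C_\Phi+\epsilon)S^4\Am^4\tau^2(\tau^2+\epsilon S)/\epsilon^3$\\ \hline
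\end{tabular}
\caption{Cost of reaching an $\epsilon$-Nash equilibrium.}\label{tab}
\end{table}

Three differences should be kept in mind. Our oracle evaluates the current policy
on more quantities than the agent's own reward (Section~\ref{sec:oracle}), whereas
our sample-based method has exactly the observations used by \citet{cheng}. Our
algorithms are tuned to a target $\epsilon$, and we do not claim the same rates for
the time-averaged Nash gap. Finally, our sample bound has one more factor of $\Am$
than their sample-based proximal-Q bound.

\subsection{Related Works}
\paragraph{Markov Potential Games} extend the potential games of \citet{monderer}.
For discounted rewards, $O(1/\epsilon^2)$ iteration bounds are due to
\citet{leonardos}, \citet{zhangren}, \citet{ding} and \citet{zhangsoft}.
\citet{alatur} reduce the dependence on $N$, and \citet{sun} obtain an asymptotic
$O(1/\epsilon)$ rate under a gap condition. All these bounds are polynomial in the
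effective horizon. With samples, \citet{dong} obtain average Nash gap $T^{-1/5}$,
and \citet{barakat} need $\tilde O(1/\epsilon^4)$ calls to a generative model.
\citet{etesamia,etesamib} obtains average gap $\tilde O(T^{-1/4})$ episodically and
$\tilde O(T^{-1/5})$ online with no mismatch coefficient. Those bounds carry a
residual term for the influence of actions on transitions, and the online one
assumes bounded hitting times. In episodic games, \citet{song} reach
$\tilde O(1/\epsilon^3)$ by letting agents learn best responses in turn. Taking
turns reduces the game to single-agent problems; our subject is simultaneous
updates. The rule that an agent stays put unless its incentive exceeds a threshold
is standard; see \citet{anagnostides} for a recent use.

\paragraph{Average Reward MDPs} are treated in \citet{puterman}. Recent
single-agent policy gradient results cover ergodic \citep{arda}, weakly
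communicating \citep{leeryuagg} and multichain models \citep{leeryu}. We borrow
several single-agent ideas. The logarithmic barrier on policies is from
\citet{agarwal}, and \citet{zhangsoft} used it in games. Barriers on occupancy
measures appear in \citet{leeluo}, and rewards obtained by differentiating a
function of the state distribution appear in \citet{hazan}. Our treatment of rare
states follows the known-state argument in \citet{pcpg}. The stability of
stationary distributions under small relative perturbations goes back to
\citet{ocinneide}, and \citet{solan} used tree formulas to this end in stochastic
games. Our estimator combines recursive variance reduction \citep{fang} with
gradient queries at extrapolated points \citep{cutkosky,he}.

\section{PRELIMINARIES}

\subsection{Average Reward Markov Potential Games}

A game has a set $\cS$ of $S$ states, action sets $\cA_i$ of sizes $A_i\le\Am$ for
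$i=1,\dots,N$, a kernel $P(s'|s,\ba)$, and rewards $r_i(s,\ba)\in[0,1]$. A policy
$\pi=(\pi_1,\dots,\pi_N)$ is stationary, and agents randomize independently. Our
algorithms use softmax policies $\pi_i^\theta(a|s)\propto e^{\theta_i(s,a)}$ and
start from the uniform policy $\pi^0$, given by $\theta=0$.

\begin{assumption}[Weak communication]\label{a:wc}
The chain $P_{\pi^0}$ has a single recurrent class $\cC$, and the states outside
$\cC$ are transient under every policy.
\end{assumption}

It is enough, for instance, that $P_{\pi^0}$ be irreducible. Periodic chains and
policies with several recurrent classes are allowed. Every softmax policy has the
same transition graph as $\pi^0$. It thus has a unique stationary distribution
$\nu$, with support $\cC$, and average rewards $\rho_i$ that do not depend on the
initial state. We omit the superscript $\pi$ or $\theta$ when it is clear.

\begin{definition}
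The game is an average reward Markov potential game if there is a function
$\Phi(\theta)$ such that, for each $i$, $\Phi(\theta)-\rho_i^\theta$ does not depend
on $\theta_i$. Its span is $C_\Phi=\sup\Phi-\inf\Phi$.
\end{definition}

This is the definition of \citet{cheng}, imposed only on softmax policies. Changing
one agent at a time shows that $C_\Phi\le N$.

\begin{definition}\label{def:Lambda}
Let $1,\chi_2,\dots,\chi_S$ be the eigenvalues of $P_{\pi^0}$. Put
\[
\kappa_u=\max_{k\ge2}\frac1{|1-\chi_k|},\qquad
D_u=\sup_\theta\max_{s\in\cC}\frac{\nu^\theta(s)}{\nu^0(s)},\qquad
\Lambda=\log(2\kappa_uD_u),
\]
with $\kappa_u=1$ if $S=1$.
\end{definition}

We have $2\kappa_u\ge1$ and $D_u\ge1$. In ergodic games, $\kappa_u\le\kappa_0$ and
$D_u\le D$. If all positive entries of $P_{\pi^0}$ are at least $p$, then
\begin{equation}\label{eq:bits}
\Lambda\le2S\log(2/p),
\end{equation}
as shown in Appendix~\ref{app:tree}. One may take for $p$ the least positive entry
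of $P$ divided by $\Am^N$.

\subsection{Value Functions and Their Properties}

Let $\pi$ have a single recurrent class, and let $f(s,\ba)$ be any reward. Write
$\rho_f$ for its average under $\pi$, and $f^\pi(s)$ for its mean at state $s$. The
differential value function solves $V_f=f^\pi-\rho_f\ind+P_\pi V_f$ and is unique
up to a constant. For $a\in\cA_i$, let $\bar f(s,a)$ and $P_i(s'|s,a)$ be the
averages of $f$ and $P$ over the actions of the other agents. Define
\[
\mu_i(s,a)=\nu(s)\pi_i(a|s),\qquad
\Adv_{i,f}(s,a)=\bar f(s,a)-\rho_f+\sum_{s'}P_i(s'|s,a)V_f(s')-V_f(s).
\]
The advantage $\Adv_{i,f}$ is linear in $f$, and it has mean zero under
$\pi_i(\cdot|s)$ at each state. Let $\cM_i$ be the set of probability distributions
$\mu'$ on $\cS\times\cA_i$ that satisfy
\begin{equation}\label{eq:flow}
\sum_a\mu'(s',a)=\sum_{s,a}\mu'(s,a)P_i(s'|s,a)\qquad\text{for all }s'.
\end{equation}
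The following identities are standard \citep{sutton,cheng}.

\begin{lemma}[Performance difference and gradient]\label{lem:pd}
(a) For $\mu'\in\cM_i$, we have
$\langle\mu',\bar f\rangle-\rho_f=\langle\mu',\Adv_{i,f}\rangle$.
(b) For fixed $f$, we have
$\partial\rho_f^\theta/\partial\theta_i(s,a)=\mu_i(s,a)\Adv_{i,f}(s,a)$.
\end{lemma}

\subsection{Performance Metric}

For a softmax policy $\pi$, let $\gap(\pi)$ be the supremum of
\[
\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}r_i(s^t,\ba^t)-\rho_i^\pi
\]
over agents $i$, initial states, and history-dependent strategies of $i$ against
$\pi_{-i}$. We call $\pi$ an $\epsilon$-Nash equilibrium if
$\gap(\pi)\le\epsilon$. This implies the notion used by \citet{cheng}, which
considers stationary deviations. Throughout, $0<\epsilon\le1$.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{a:wc}, every $\mu'\in\cM_i$ is supported on
$\cC\times\cA_i$, and
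$\gap(\pi)\le\max_i\max_{\mu'\in\cM_i}(\langle\mu',\bar r_i\rangle-\rho_i)$.
\end{lemma}

\section{POLICY GRADIENT WITH A RETURN-TIME BONUS}\label{sec:pg}

The earlier analysis pays for mixing in the smoothness constant, and for mismatch
in passing from a small gradient to a small Nash gap. We deal with smoothness
first. The proofs for this section are in Appendix~\ref{app:pg}.

A \emph{configuration} $\omega$ consists of a root $o\in\cS$, a spanning tree on
$\cS$ directed towards $o$, and a joint action $\ba^s$ for every state $s$,
including the root. Write $s^+$ for the parent of $s\ne o$, and set
\[
W_\theta(\omega)=\prod_{s\ne o}P(s^+|s,\ba^s)\prod_{i,s}\pi_i^\theta(a_i^s|s),\qquad
Z(\theta)=\sum_\omega W_\theta(\omega),\qquad \PP_\theta=W_\theta/Z(\theta).
\]
Let $m_i(s,a)=\PP_\theta(a_i^s=a)$. For a direction $u$ in parameter space, put
\[
X_u(\omega)=\sum_{i,s}u_i(s,a_i^s),\qquad |u|=\sum_{i,s}\max_a|u_i(s,a)|.
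\]
For $s\in\cC$, define the \emph{return time} of agent $i$'s action $a$ by
\[
H_i(s,a)=\E_\pi\big[\min\{t\ge1:s^t=s\}\ \big|\ s^0=s,\ a_i^0=a\big].
\]

\begin{lemma}[Tree representation]\label{lem:tree}
Under Assumption~\ref{a:wc}:

(a) $\PP_\theta(o=s,\ \ba^o=\ba)=\nu(s)\pi(\ba|s)$. Moreover, $Z(\theta)$ is the
product of $|1-\chi|$ over the $S-1$ eigenvalues $\chi\ne1$ of $P_\pi$.

(b) $\PP_{\theta+u}\propto e^{X_u}\PP_\theta$. If $u\ge0$ or $u\le0$ entrywise, then
moving from $\theta$ to $\theta+u$ multiplies each of $\nu(s)$, $m_i(s,a)$ and
$\pi_i(a|s)$ by a factor in $[e^{-|u|},e^{|u|}]$.

(c) $|\partial\nu(x)/\partial\theta_i(s,a)|\le\nu(x)$ for all states $x$.

(d) $m_i(s,a)=\mu_i(s,a)H_i(s,a)$ for $s\in\cC$.
\end{lemma}

Define a local norm and the policy barrier by
\[
\|u\|_\theta=\sum_{i,s}\Big(\sum_a\max\{\pi_i(a|s),m_i(s,a)\}\,u_i(s,a)^2\Big)^{1/2},
\qquad
U(\theta)=\sum_{i,s,a}\frac{\log(A_i\pi_i(a|s))}{A_i}.
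\]
Jensen's inequality gives $U\le0=U(0)$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Under Assumption~\ref{a:wc}, the second derivative at $\theta$ in direction $u$ of
each of $\Phi$, $\log Z$, $U$ and $\log(\nu(s)+\sigma)$ is at least
$-\|u\|_\theta^2$. Here $\sigma\ge0$ is any constant with $\nu(s)+\sigma>0$.
\end{lemma}

\subsection{Algorithm with an Evaluation Oracle}\label{sec:oracle}

Agent $i$ adds to its reward the bonus
\begin{equation}\label{eq:bonus}
b_i(s,a)=\lambda\Big(H_i(s,a)+\frac1{\nu(s)}+\frac1{A_i\,\mu_i(s,a)}\Big)
\quad(s\in\cC),\qquad\lambda=\frac{\epsilon}{3S},
\end{equation}
with $b_i=0$ outside $\cC$. By Kac's formula, $1/\nu(s)$ and $1/\mu_i(s,a)$ are
also mean return times. The agent then raises the probability of each action whose
advantage exceeds its bonus, as in Algorithm~\ref{alg:oracle}.

The oracle supplies $\nu$, $H_i$ and $\Adv_{i,r_i+b_i}$ at the current policy. These
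$O(SA_i)$ numbers depend only on the law of the states and of agent $i$'s own actions
and rewards. The set $\cC$ is read off as the support of $\nu$.

\begin{algorithm}[t]
\caption{Independent policy gradient with a return-time bonus}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda=\epsilon/(3S)$, learning rate $\beta=1/(4N)$
\STATE \textbf{Initialization:} $\theta^0=0$
\FOR{$t=0,1,\dots$, all agents $i$ simultaneously}
\STATE at $\pi^t=\pi^{\theta^t}$, form $b_i$ and
 $q_i(s,a)=\Adv_{i,r_i+b_i}(s,a)/b_i(s,a)$ for $s\in\cC$
\STATE $d_i(s,a)\gets\min\{\lambda q_i(s,a),1\}$ if $s\in\cC$ and $q_i(s,a)>1$;
 otherwise $d_i(s,a)\gets0$
\STATE $k_i\gets$ number of states $s$ with $d_i(s,\cdot)\ne0$
\STATE $\theta_i^{t+1}\gets\theta_i^t+\beta d_i/\max\{k_i,1\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Policy-dependent bonuses could destroy the potential structure. The next lemma shows
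that these do not. Define
\[
\Psi=\Phi+\lambda\Big(3\sum_{s\in\cC}\log\nu(s)+\log Z+U\Big),\qquad
w_i(s,a)=m_i(s,a)+\pi_i(a|s)+\frac1{A_i}.
\]

\begin{lemma}\label{lem:bonus}
(a) For $s\in\cC$, we have
$\partial\Psi/\partial\theta_i(s,a)=\lambda\,w_i(s,a)\,q_i(s,a)$.

(b) If $q_i(s,a)\le1$ for all $i$, $s\in\cC$ and $a$, then $\gap(\pi)\le\epsilon$.
\end{lemma}

Thus Algorithm~\ref{alg:oracle} is thresholded and clipped gradient ascent on $\Psi$
with the diagonal preconditioner $1/w_i$. Part (b) takes the place of gradient
domination and involves no mismatch coefficient. The term $H_i$ makes the threshold
$\lambda w_i$ grow with the local curvature. This is why the improvement below is of
order $1/\Am$ rather than $1/\Am^2$.

\begin{lemma}[Policy improvement]\label{lem:improve}
If $\theta^{t+1}\ne\theta^t$, then
$\Psi(\theta^{t+1})-\Psi(\theta^t)\ge\lambda^2/(8N\Am)$.
\end{lemma}

\begin{theorem}\label{thm:oracle}
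In an average reward Markov potential game satisfying Assumption~\ref{a:wc}, the
iterates of Algorithm~\ref{alg:oracle} are constant and satisfy
$\gap(\pi^t)\le\epsilon$ for all
\[
t\ge T_1:=\frac{72\,NS^2\Am\,(C_\Phi+\epsilon\Lambda)}{\epsilon^2}.
\]
\end{theorem}

The agents need to know only $N$, $S$ and $\epsilon$. Some condition like
Assumption~\ref{a:wc} is unavoidable for softmax policies. If a single agent can
either stay in a state of reward $1$ or fall into an absorbing state of reward $0$,
then every softmax policy has gap $1$.

\textit{Remark.} A game with discount factor $\gamma$ becomes an average-reward game
if it restarts from its initial distribution with probability $1-\gamma$ at each
step. Assumption~\ref{a:wc} then holds with $\cC$ the set of reachable states,
$\kappa_u\le1/(1-\gamma)$, and values are scaled by $1-\gamma$. If the discounted
potential has span $C^\gamma_\Phi$, Theorem~\ref{thm:oracle} gives a discounted
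$\epsilon$-Nash equilibrium after
$72NS^2\Am(C^\gamma_\Phi+\epsilon\Lambda)/((1-\gamma)\epsilon^2)$ iterations. Since
$C^\gamma_\Phi\le N/(1-\gamma)$, this is at most quadratic in the horizon, up to the
logarithm. The bounds in \citet[Table~1]{alatur} are at least cubic, though they
have a smaller explicit dependence on $S$.

\section{SAMPLE-BASED POLICY GRADIENT}\label{sec:sample}

Now agent $i$ observes only $(s^t,a_i^t,r_i^t)$ along a single trajectory that is
never reset. The proofs for this section are in Appendix~\ref{app:sample}.

\begin{assumption}[Mixing]\label{a:mix}
The agents know an integer $\tau\ge1$ such that
$\|P_\pi^\tau(\cdot|s)-P_\pi^\tau(\cdot|s')\|_{\rm TV}\le1/2$ for all $\pi,s,s'$.
\end{assumption}

In the setting of \citet{cheng}, this holds with $\tau$ equal to their
$t_{\rm mix}$. It also allows $D=\infty$ and $\Gamma=1$. It implies
Assumption~\ref{a:wc}: each policy has one recurrent class, and that class lies in
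the recurrent class of $\pi^0$, which is closed under all actions.

Return times to rare states cannot be estimated quickly, so we use a capped bonus.
In this section, put
\[
\lambda=\frac\epsilon{2S},\qquad\sigma=\frac\lambda{3\tau},\qquad
\zeta=\frac\lambda\Am,\qquad b^\theta(s)=\frac{2\lambda}{\nu^\theta(s)+\sigma},
\]
so that $b^\theta\le6\tau$ and $\langle\nu^\theta,b^\theta\rangle\le\epsilon$. Let
$\Psi_\sigma=\Phi+2\lambda\sum_s\log(\nu(s)+\sigma)+\lambda U$. By
Lemma~\ref{lem:pd}(b), its gradient is
\begin{equation}\label{eq:g}
g_i(s,a)=\mu_i(s,a)\Adv_{i,r_i+b^\theta}(s,a)+\lambda\big(1/A_i-\pi_i(a|s)\big).
\end{equation}

\begin{lemma}\label{lem:cert}
Under Assumption~\ref{a:mix}, if $g_i(s,a)\le\zeta$ for all $i,s,a$, then
$\gap(\pi)\le\epsilon$.
\end{lemma}

Play is divided into \emph{blocks} of $2L$ steps with a fixed policy $\pi$. The
first $L$ steps are discarded, and the others are numbered $0,\dots,L-1$. Given a
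bonus estimate $\hat b$, the block yields
\begin{equation}\label{eq:Y}
Y_i(s,a)=\ind\{s^0=s\}\big(\ind\{a_i^0=a\}-\pi_i(a|s)\big)
\sum_{l<L}\big(r_i^l+\hat b(s^l)\big).
\end{equation}
Estimating the gradient afresh at every iteration would cost $\tilde O(1/\epsilon^4)$
samples in total, so we track its increments. Importance weights are not available,
since the other agents' actions are hidden. Instead, every agent magnifies its own
step by the same scalar, so the joint policy moves along one line. The gradient is
analytic along that line by Lemma~\ref{lem:tree}. Its increment over a short step
can therefore be interpolated, with small weights, from a few distant points.

Let $x_1,\dots,x_J\in[-1,1]$ be the roots of the Chebyshev polynomial of degree $J$,
and let $\ell_1,\dots,\ell_J$ be their Lagrange basis polynomials. For a number of
iterations $T$ and $\delta\in(0,1)$, set
\begin{gather*}
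h=\frac{2\zeta}3,\qquad c_k=\ell_k(h)-\ell_k(0),\qquad L=J\tau,\qquad
M=\Big\lceil\frac1{6\epsilon}\Big\rceil,\qquad\iota=\log\frac{8TNS\Am}\delta,\\
K=\big\lceil10^5\,\tau(L^2+\epsilon S)\,\iota/\zeta^2\big\rceil,\qquad
n=\lceil4MJ^5h^2K\rceil .
\end{gather*}
Take $J$ to be the least positive integer with
\begin{equation}\label{eq:J}
2^J\ge4JT(K+n)/\delta.
\end{equation}
The right side grows polynomially in $J$, so
$J=O(\log(2TNS\Am\tau/(\epsilon\delta)))$.

\begin{algorithm}[t]
\caption{Independent policy gradient with interpolated estimates}\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$ and the parameters above
\STATE \textbf{Initialization:} $\theta^0=0$
\FOR{$t=0$ to $T-1$, all agents $i$ simultaneously}
\IF{$M$ divides $t$}
\STATE play $\theta_i^t$ for $K$ blocks; let $\hat\nu$ be the empirical law of their
 states $s^0$; $\hat b\gets2\lambda/(\hat\nu+\sigma)$
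\STATE play $\theta_i^t$ for $K$ more blocks; $\hat G_i\gets$ average of $Y_i$
\ENDIF
\STATE $\hat g_i^t(s,a)\gets\hat G_i(s,a)+\lambda(1/A_i-\pi_i^t(a|s))$ for all $s,a$
\STATE $u_i^t\gets0$; if $\max\hat g_i^t>3\zeta/4$, set $u_i^t(s,a)\gets1/(4N)$ at
 one maximizing pair $(s,a)$
\FOR{$k=1$ to $J$}
\STATE play $\theta_i^t+x_ku_i^t$ for $n$ blocks;
 $\hat G_i\gets\hat G_i+c_k\cdot(\text{average of }Y_i)$
\ENDFOR
\STATE $\theta_i^{t+1}\gets\theta_i^t+hu_i^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Estimation error]\label{lem:est}
Under Assumption~\ref{a:mix}, with probability at least $1-\delta$, we have
$\|\hat g_i^t-\nabla_{\theta_i}\Psi_\sigma(\theta^t)\|_\infty\le\zeta/4$ for all $i$
and all $t<T$.
\end{lemma}

\begin{theorem}\label{thm:sample}
Let all agents run Algorithm~\ref{alg:sample} in an average reward Markov potential
game satisfying Assumption~\ref{a:mix}. With probability at least $1-\delta$, the
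number of $t<T$ with $\gap(\pi^t)>\epsilon$ is at most
\[
T_2:=\frac{96\,NS^2\Am^2\big(C_\Phi+\epsilon\log(1+6\tau S/\epsilon)\big)}{\epsilon^2}.
\]
For $T=\lceil10T_2\rceil$, at least nine tenths of the iterates are then
$\epsilon$-Nash equilibria, and the trajectory has length
\[
\tilde O\Big(\frac{N(C_\Phi+\epsilon)\,S^4\Am^4\,\tau^2(\tau^2+\epsilon S)}
{\epsilon^3}\Big).
\]
The hidden factors are polylogarithmic in $N,S,\Am,\tau,1/\epsilon,1/\delta$ only.
\end{theorem}

If $C_\Phi$ is unknown, it can be replaced by $N$. The guarantee concerns the
iterates $\pi^t$; the probing policies $\theta^t+x_ku^t$ need not be near
equilibrium.

\section{A SEPARATING EXAMPLE}\label{sec:example}

No sharper analysis of the earlier algorithms could give Theorem~\ref{thm:oracle}.
Consider two agents with actions $\{0,1\}$ and four states $s_x,s_y,s_+,s_-$. The
common reward is $1$ at $s_y$ and $s_+$, and $0$ elsewhere. At each step, with
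probability $p\in(0,1/10]$, the next state is uniform. Otherwise:
\begin{itemize}
\item at $s_+$ and $s_-$, the state does not change;
\item at $s_y$, the state stays if $a_1=1$ and moves to $s_-$ if $a_1=0$;
\item at $s_x$, the state moves to $s_+$ with probability $0$, $1$ or $1/2$
according as $a_1+a_2$ is $0$, $1$ or $2$, and to $s_-$ with the remaining
probability.
\end{itemize}
This is an ergodic cooperative game.

\begin{proposition}\label{prop:sep}
Run projected policy gradient, proximal-Q or NPG as in \citet{cheng} on this game,
with exact oracles, uniform initialization and any constant learning rate. Then
$\gap(\pi^t)>1/20$ for all $t\le1/(256\,p\log(1/p))$. Algorithm~\ref{alg:oracle} with
$\epsilon=1/20$ stops after $O(\log(1/p))$ iterations.
\end{proposition}

Small learning rates are too slow at $s_y$, and large ones make the two agents
oscillate at $s_x$. The proof is in Appendix~\ref{app:example}.

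\section{CONCLUSION}

With a return-time bonus, simultaneous policy gradient finds an approximate Nash
equilibrium of any weakly communicating average-reward Markov potential game in
polynomially many iterations. A capped bonus and an interpolated estimator give
$\tilde O(1/\epsilon^3)$ samples from one trajectory with no coverage condition. We
have not determined the best powers of $S$, $\Am$ and $\tau$. Simultaneous gradient
play in general multichain games also remains open.

\appendix

\section{PROOFS OF SECTION 2}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
(a) Average the definition of $\Adv_{i,f}$ against $\mu'$. The two terms containing
$V_f$ cancel by \eqref{eq:flow}.

(b) Let $\theta'$ differ from $\theta$ only for agent $i$. Then
$\mu_i^{\theta'}\in\cM_i$, so by (a)
\[
\rho_f^{\theta'}-\rho_f^\theta=\sum_s\nu^{\theta'}(s)\sum_a
\big(\pi_i^{\theta'}(a|s)-\pi_i^\theta(a|s)\big)\Adv_{i,f}(s,a).
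\]
The unique stationary distribution is continuous in $\theta'$. Also,
$\partial\pi_i(a'|s)/\partial\theta_i(s,a)=\pi_i(a'|s)(\ind\{a'=a\}-\pi_i(a|s))$.
Let $\theta'\to\theta$ and use that the advantage has mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Given $\mu'\in\cM_i$, choose $\pi_i'(a|s)\propto\mu'(s,a)$, arbitrarily at states of
mass zero. By \eqref{eq:flow}, the state marginal of $\mu'$ is stationary for
$(\pi_i',\pi_{-i})$. It vanishes on transient states, and hence outside $\cC$.

Now fix any strategy of agent $i$ and any initial state. Let $\mu^T$ be the average of
the laws of $(s^t,a_i^t)$ over $t<T$. Given the past, $s^t$ and $a_i^t$, the other
agents draw from $\pi_{-i}(\cdot|s^t)$. So the expected average reward is
$\langle\mu^T,\bar r_i\rangle$, and $\mu^T$ satisfies \eqref{eq:flow} up to an error
$1/T$. Every limit point of $\mu^T$ therefore lies in $\cM_i$.
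\end{proof}

\section{PROOFS OF SECTION 3}\label{app:pg}

\subsection{Proofs of Lemmas \ref{lem:tree} and \ref{lem:smooth}}\label{app:tree}

We use the directed matrix-tree theorem \citep{chaiken}. For a stochastic matrix $Q$,
it says that the principal minor of $I-Q$ with row and column $o$ deleted equals the
sum of $\prod_{s\ne o}Q(s,s^+)$ over all spanning trees directed towards $o$.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(a) There is one recurrent class, so the eigenvalue $1$ of $P_\pi$ is simple. Hence
$\operatorname{adj}(I-P_\pi)=z\,\ind\nu^\top$, where the trace $z$ equals
$\prod_{\chi\ne1}(1-\chi)\ne0$. Summing $W_\theta$ over $\ba^s$ for all $s\ne o$ leaves
$\pi(\ba^o|o)\prod_{s\ne o}P_\pi(s,s^+)$. Summing next over trees gives
$z\,\nu(o)\pi(\ba^o|o)$. Thus $Z=z$. Since $Z\ge0$, both claims follow.

(b) From the softmax formula,
\begin{equation}\label{eq:tilt}
W_{\theta+u}(\omega)=\frac{W_\theta(\omega)\,e^{X_u(\omega)}}
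{\prod_{i,s}\sum_a\pi_i^\theta(a|s)e^{u_i(s,a)}},
\end{equation}
so $\PP_{\theta+u}=e^{X_u}\PP_\theta/\E_\theta e^{X_u}$. If $u$ has one sign, then
$X_u$ takes values in an interval of length $|u|$. The density ratio thus lies in
$[e^{-|u|},e^{|u|}]$. This covers $\nu$ and $m_i$, which are marginals of
$\PP_\theta$. The same argument applies directly to $\pi_i(\cdot|s)$.

Differentiating, we obtain for any function $F(\omega)$
\begin{equation}\label{eq:cum}
\partial_u\E_\theta F=\Cov_\theta(F,X_u),\qquad
\partial_u\partial_v\E_\theta F=
\E_\theta\big[(F-\E_\theta F)(X_u-\E_\theta X_u)(X_v-\E_\theta X_v)\big].
\end{equation}

(c) By \eqref{eq:cum}, the derivative is
$\PP_\theta(o=x,\,a_i^s=a)-\nu(x)m_i(s,a)$. Both terms lie in $[0,\nu(x)]$.

(d) Take $x=s$ in the last formula and use (a). This gives
$\partial\log\nu(s)/\partial\theta_i(s,a)=\pi_i(a|s)-m_i(s,a)$. On the other hand,
Kac's formula says that $1/\nu(s)=\sum_{a'}\pi_i(a'|s)H_i(s,a')$. The numbers
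$H_i(s,a')$ do not depend on $\theta_i(s,\cdot)$, because no further action is taken
at $s$ before the return. Differentiating,
\[
\frac{\partial\log\nu(s)}{\partial\theta_i(s,a)}
=-\nu(s)\pi_i(a|s)\Big(H_i(s,a)-\frac1{\nu(s)}\Big)=\pi_i(a|s)-\mu_i(s,a)H_i(s,a).
\]
Comparing the two expressions proves (d).
\end{proof}

\begin{proof}[Proof of \eqref{eq:bits}]
The case $S=1$ is immediate. Otherwise, each $s\in\cC$ is reachable from every state,
so it is the root of a tree of weight at least $p^{S-1}$. Hence
$Z(0)\nu^0(s)\ge p^{S-1}$. Lemma~\ref{lem:tree}(a) gives $Z(0)\le2^{S-1}$ and
$Z(0)\le2^{S-2}/\kappa_u$. So $D_u$ and $2\kappa_u$ are both at most $(2/p)^{S-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Regard $u_i$ as a direction that vanishes for the other agents, and write
$\mathrm{sd}$ for standard deviation under $\PP_\theta$. Minkowski's inequality gives
\[
\mathrm{sd}(X_u)\le\sum_i\mathrm{sd}(X_{u_i})
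\le\sum_{i,s}\Big(\sum_am_i(s,a)u_i(s,a)^2\Big)^{1/2}\le\|u\|_\theta.
\]
The partial derivatives $\nabla_{\theta_i}\Phi=\nabla_{\theta_i}\rho_i$ are smooth. So
$\Phi$ is smooth, and $\partial_u^2\Phi=\sum_i\partial_u\partial_{u_i}\rho_i$. By
Lemma~\ref{lem:tree}(a), $\rho_i=\E_\theta\,r_i(o,\ba^o)$ with $r_i\in[0,1]$. Then
\eqref{eq:cum} and Cauchy--Schwarz yield
\[
|\partial_u^2\Phi|\le\mathrm{sd}(X_u)\sum_i\mathrm{sd}(X_{u_i})\le\|u\|_\theta^2.
\]
Next,
\[
\log(\nu^{\theta+tu}(s)+\sigma)
=\log\E_\theta\big[(\ind\{o=s\}+\sigma)e^{tX_u}\big]-\log\E_\theta e^{tX_u}.
\]
The first term is convex in $t$. The subtracted term has second derivative
$\Var_\theta X_u\le\|u\|_\theta^2$ at $t=0$.

Finally, let $v=\sum_{i,s}\Var_{a\sim\pi_i(\cdot|s)}u_i(s,a)$, so that
$v\le\|u\|_\theta^2$. Direct differentiation gives $\partial_u^2U=-v$. Summing
\eqref{eq:tilt} over $\omega$ gives $\partial_u^2\log Z=\Var_\theta X_u-v\ge-v$.
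\end{proof}

The same computations give the first derivatives
\begin{equation}\label{eq:first}
\frac{\partial\log Z}{\partial\theta_i(s,a)}=m_i(s,a)-\pi_i(a|s),\qquad
\frac{\partial U}{\partial\theta_i(s,a)}=\frac1{A_i}-\pi_i(a|s).
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:bonus} and \ref{lem:improve} and Theorem
\ref{thm:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
By Lemma~\ref{lem:tree}(d), $\mu_ib_i=\lambda w_i$ on $\cC\times\cA_i$.

(a) Write $b_i=3\lambda f+\lambda e$. Here $f$ and $e$ vanish outside $\cC$, and on
$\cC$
\[
f(s)=\frac1{\nu(s)},\qquad
\mu_i(s,a)\,e(s,a)=\big(m_i(s,a)-\pi_i(a|s)\big)+\big(1/A_i-\pi_i(a|s)\big).
\]
Apply Lemma~\ref{lem:pd}(b) with $f$ held fixed. It shows that $\mu_i\Adv_{i,f}$ is the
$\theta_i$-gradient of $\sum_{x\in\cC}\log\nu(x)$, and that $\mu_i\Adv_{i,r_i}$ is the
$\theta_i$-gradient of $\Phi$. The function $e$ has mean zero under $\pi_i(\cdot|s)$
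at every state, so $\Adv_{i,e}=e$. By \eqref{eq:first}, $\mu_ie$ is the
$\theta_i$-gradient of $\log Z+U$ on $\cC\times\cA_i$. Adding these terms,
\[
\frac{\partial\Psi}{\partial\theta_i(s,a)}=\mu_i(s,a)\Adv_{i,r_i+b_i}(s,a)
=\mu_i(s,a)b_i(s,a)q_i(s,a)=\lambda w_i(s,a)q_i(s,a).
\]

(b) Any $\mu'\in\cM_i$ is supported on $\cC\times\cA_i$, where
$\Adv_{i,r_i+b_i}\le b_i$. By Lemma~\ref{lem:pd}(a),
\[
\langle\mu',\bar r_i+b_i\rangle-\rho_i-\langle\mu_i,b_i\rangle
=\langle\mu',\Adv_{i,r_i+b_i}\rangle\le\langle\mu',b_i\rangle.
\]
The term $\langle\mu',b_i\rangle$ cancels. Since $\sum_aw_i(s,a)=3$, we are left with
$\langle\mu',\bar r_i\rangle-\rho_i\le\langle\mu_i,b_i\rangle=3\lambda|\cC|\le\epsilon$.
Now apply Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Let $\theta=\theta^t$ and $u=\theta^{t+1}-\theta^t$. Sums over $i$ below run over the
agents with $k_i>0$. For these agents, put
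\[
E_i=\frac1{k_i}\sum_{s,a}w_i(s,a)\,d_i(s,a)^2.
\]
Every nonzero entry of $d_i$ lies in $[\lambda,1]$ and is at most $\lambda q_i(s,a)$.
Since $w_i\ge1/\Am$, we get $E_i\ge\lambda^2/\Am$. Lemma~\ref{lem:bonus}(a) gives
\[
\langle\nabla\Psi(\theta),u\rangle\ge\beta\sum_iE_i.
\]
We have $\max\{\pi_i,m_i\}\le w_i$. Apply Cauchy--Schwarz first over the $k_i$ updated
states and then over agents:
\[
\|u\|_\theta^2\le\Big(\beta\sum_i\sqrt{E_i}\Big)^2\le\beta^2N\sum_iE_i.
\]
Moreover, $u\ge0$ and $|u|\le N\beta=1/4$. By Lemma~\ref{lem:tree}(b),
$\|u\|_{\theta'}^2\le e^{1/4}\|u\|_\theta^2$ at every point $\theta'$ of the segment
from $\theta$ to $\theta+u$. On that segment, Lemma~\ref{lem:smooth} therefore gives
\[
\partial_u^2\Psi\ge-\big(1+\lambda(3S+2)\big)e^{1/4}\|u\|_\theta^2
\ge-\tfrac83e^{1/4}\|u\|_\theta^2\ge-4\|u\|_\theta^2.
\]
By Taylor's theorem,
\[
\Psi(\theta+u)-\Psi(\theta)\ge(\beta-2\beta^2N)\sum_iE_i
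=\frac1{8N}\sum_iE_i\ge\frac{\lambda^2}{8N\Am}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Lemma~\ref{lem:tree}(a) gives $Z(\theta)\le2^{S-1}$ and $Z(0)\ge\kappa_u^{-(S-1)}$.
Since $U\le U(0)$, every $\theta$ satisfies
\[
\Psi(\theta)-\Psi(0)\le C_\Phi+\lambda\big(3S\log D_u+(S-1)\log(2\kappa_u)\big)
\le C_\Phi+\epsilon\Lambda.
\]
By Lemma~\ref{lem:improve}, the parameter changes in at most
$8N\Am(C_\Phi+\epsilon\Lambda)/\lambda^2=T_1$ iterations. The update depends only on
the current parameter, so once it fails to move it never moves again. At that point
$q_i\le1$ for all $i$, and Lemma~\ref{lem:bonus}(b) applies.
\end{proof}

\section{PROOFS OF SECTION 4}\label{app:sample}

Iterating Assumption~\ref{a:mix} shows that, for every policy and any two initial laws
$\eta,\eta'$,
\begin{equation}\label{eq:mix}
\|\eta P_\pi^l-\eta'P_\pi^l\|_{\rm TV}\le2^{-\lfloor l/\tau\rfloor}.
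\end{equation}
Hence $V_{r_i}=\sum_{l\ge0}(P_\pi^lr_i^\pi-\rho_i\ind)$ has span at most $2\tau$. So
$|\Adv_{i,r_i}|\le1+2\tau\le3\tau$ under every policy.

\subsection{Proof of Lemma \ref{lem:cert}}

Write $b=b^\theta$, and let $\mathcal R=\{s:\nu(s)<\sigma\}$ be the set of rare states.
Since $\zeta\le\lambda/A_i$, equation \eqref{eq:g} gives
$\nu(s)\Adv_{i,r_i+b}(s,a)\le\lambda$. Therefore
\[
\Adv_{i,r_i+b}(s,a)\le\lambda/\nu(s)\le b(s)\quad(s\notin\mathcal R),\qquad
b(s)\ge\lambda/\sigma=3\tau\quad(s\in\mathcal R).
\]
Take $\mu^*\in\cM_i$ and a policy $\pi_i^*(a|s)\propto\mu^*(s,a)$. The policy
$(\pi_i^*,\pi_{-i})$ has a unique stationary distribution, so its average reward is
$\rho^*=\langle\mu^*,\bar r_i\rangle$.

Let $\tilde\pi_i$ equal $\pi_i$ on $\mathcal R$ and $\pi_i^*$ elsewhere. Let $\tilde\nu$
and $\tilde\mu\in\cM_i$ be the stationary distributions of $(\tilde\pi_i,\pi_{-i})$.
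Apply Lemma~\ref{lem:pd}(a) at $\pi$. The rare states contribute zero to
$\langle\tilde\mu,\Adv_{i,r_i+b}\rangle$, so
\[
\langle\tilde\mu,\bar r_i\rangle+\langle\tilde\nu,b\rangle-\rho_i-\langle\nu,b\rangle
\le\sum_{s\notin\mathcal R}\tilde\nu(s)b(s).
\]
It follows that
$\langle\tilde\mu,\bar r_i\rangle+3\tau\tilde\nu(\mathcal R)\le\rho_i+\epsilon$.

Now apply Lemma~\ref{lem:pd}(a) at $(\pi_i^*,\pi_{-i})$ with reward $r_i$. This time
only the rare states contribute, so
$\langle\tilde\mu,\bar r_i\rangle-\rho^*\ge-3\tau\tilde\nu(\mathcal R)$. The two
inequalities give $\rho^*\le\rho_i+\epsilon$, and Lemma~\ref{lem:gap} concludes. \qed

\subsection{Proof of Lemma \ref{lem:est}}

We use the inequality of \citet{freedman}. Suppose martingale differences are bounded
in absolute value by $B$, and their conditional variances sum to at most $V$. Then
their sum exceeds $x$ in absolute value with probability at most
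$2\exp(-x^2/(2V+2Bx/3))$.

We also use $\zeta\le\epsilon/2$, $h\le1$, $M\le7/(6\epsilon)$ and $Mh\le1/2$.

\paragraph{Step 1: stationary blocks.}
Define an ideal process in which the state $s^0$ of each block is drawn afresh from the
stationary distribution of that block's policy. The policy is fixed before the block
begins. By \eqref{eq:mix}, the real and ideal processes can be coupled so that each
block creates a first disagreement with probability at most $2^{-J}$. There are at most
$T(2K+Jn)$ blocks. By \eqref{eq:J}, the processes agree with probability at least
$1-\delta/2$.

From now on we work in the ideal process. Fix a multiple $t_0$ of $M$, and consider the
iterations $t_0\le t<\min\{t_0+M,T\}$, which share one estimate $\hat b$. Put
$f=r_i+\hat b\in[0,7\tau]$ and $G_i(\theta)=\nabla_{\theta_i}\rho_f^\theta$. Let
$\hat G_i^t$ be the value of $\hat G_i$ used to form $\hat g_i^t$. Then
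\begin{equation}\label{eq:split}
\hat g_i^t-\nabla_{\theta_i}\Psi_\sigma(\theta^t)
=\big(\hat G_i^t-G_i(\theta^t)\big)
+\sum_x\big(\hat b(x)-b^{\theta^t}(x)\big)\nabla_{\theta_i}\nu^{\theta^t}(x).
\end{equation}

\paragraph{Step 2: the bonus.}
Write $\nu^t=\nu^{\theta^t}$, and let $\xi=\zeta/(64\epsilon)$. Apply Freedman's
inequality with $B=1/K$ and $V=(\nu^{t_0}(x)+\sigma)/K$. For each state $x$, the bound
\begin{equation}\label{eq:nuhat}
|\hat\nu(x)-\nu^{t_0}(x)|\le\xi\,(\nu^{t_0}(x)+\sigma)
\end{equation}
fails with probability at most $2e^{-K\xi^2\sigma/3}$. This is at most $2e^{-\iota}$,
because $\xi^2\sigma/3=\zeta^2/(73728\,\tau S\epsilon)$. Condition on the history up to
the computation of $\hat b$, and suppose that \eqref{eq:nuhat} holds for all $x$.

Whatever happens next, $\theta^t-\theta^{t_0}\ge0$ and
$|\theta^t-\theta^{t_0}|\le(M-1)h/4\le\zeta/(36\epsilon)$. By Lemma~\ref{lem:tree}(b),
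\[
\Big|\log\frac{\hat b(x)}{b^{\theta^t}(x)}\Big|\le2\xi+\frac\zeta{36\epsilon}
\le\frac\zeta{16\epsilon},\qquad\text{and hence}\qquad
|\hat b-b^{\theta^t}|\le\frac\zeta{8\epsilon}\,b^{\theta^t}.
\]
Use Lemma~\ref{lem:tree}(c) and $\langle\nu^t,b^{\theta^t}\rangle\le\epsilon$. Each
coordinate of the last sum in \eqref{eq:split} is then at most $\zeta/8$ in absolute
value.

\paragraph{Step 3: one block.}
Fix a coordinate $(i,s,a)$ and drop it from the notation. Consider a block played at
$\theta'=\theta^t+xu^t$ with $|x|\le1$, and condition on the past. Lemma~\ref{lem:tree}(b)
gives $\nu^{\theta'}\le e^{1/4}\nu^t$, and Step~2 gives $\hat b\le2b^{\theta^t}$. So
$\langle\nu^{\theta'},\hat b\rangle\le3$, and the stationary second moment of $f$ is at
most $7\tau\cdot4$. By \eqref{eq:Y} and Cauchy--Schwarz,
\begin{equation}\label{eq:moments}
|Y|\le7\tau L,\qquad\E Y^2\le28\tau L^2.
\end{equation}
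Let $\Delta_l=\E[f(s^l,\ba^l)\mid s^0=s,\,a_i^0=a]-\E[f(s^l,\ba^l)\mid s^0=s]$. Then
$\E Y=\mu_i(s,a)\sum_{l<L}\Delta_l$, while Lemma~\ref{lem:pd}(b) gives
$G(\theta')=\mu_i(s,a)\sum_{l\ge0}\Delta_l$. By \eqref{eq:mix},
$|\Delta_l|\le7\tau\,2^{-\lfloor(l-1)/\tau\rfloor}$ for $l\ge1$. Since $L=J\tau$,
\begin{equation}\label{eq:trunc}
|\E Y-G(\theta')|\le28\tau^22^{-J}.
\end{equation}

\paragraph{Step 4: interpolation.}
Let $\varphi(z)=G(\theta^t+zu^t)$ and $X=X_{u^t}\in[0,1/4]$. Put $F=f(o,\ba^o)$ and
$I=\ind\{a_i^s=a\}$. By Lemma~\ref{lem:tree} and \eqref{eq:cum},
\[
\varphi(z)=\E_z[FI]-\E_z[F]\,\E_z[I],\qquad\text{where}\quad
\E_z[\,\cdot\,]=\frac{\E_{\theta^t}[\,\cdot\;e^{zX}]}{\E_{\theta^t}[e^{zX}]}.
\]
For complex $|z|\le2$, we have $|e^{zX}|\le2$ and
$\operatorname{Re}e^{zX}\ge e^{-1/2}\cos(1/2)>1/2$. So $\E_z$ of any function is at most
$4$ times its supremum norm in absolute value. Thus $\varphi$ is analytic on this disc,
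with $|\varphi|\le(4+16)\cdot7\tau=140\tau$. By Cauchy's estimates, its Taylor polynomial
of degree $J-1$ approximates it within $280\tau2^{-J}$ on $[-1,1]$.

Discrete orthogonality of the Chebyshev polynomials $\mathsf T_j$ gives
\[
\ell_k(x)=\frac1J\Big(1+2\sum_{j=1}^{J-1}\mathsf T_j(x_k)\mathsf T_j(x)\Big).
\]
Since $|\mathsf T_j'|\le j^2$ on $[-1,1]$, we get $|c_k|\le2J^2h$. Every polynomial $Q$
of degree less than $J$ satisfies $Q(h)-Q(0)=\sum_kc_kQ(x_k)$. Therefore
\begin{equation}\label{eq:interp}
\Big|G(\theta^{t+1})-G(\theta^t)-\sum_kc_kG(\theta^t+x_ku^t)\Big|
\le(2+2J^3h)\,280\tau2^{-J}\le1120J^3\tau2^{-J}.
\end{equation}

\paragraph{Step 5: accumulation.}
We have $\hat G^t=\sum_j\alpha_jY_j$, summed over blocks, with deterministic weights.
There are $K$ weights $1/K$. For each of the $t-t_0<M$ completed iterations and each
$k$, there are $n$ weights $c_k/n$. The choice of $n$ gives
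\[
\sum_j|\alpha_j|\le1+2MJ^3h\le2J^3,\qquad
\sum_j\alpha_j^2\le\frac1K+\frac{4MJ^5h^2}n\le\frac2K,\qquad
\max_j|\alpha_j|\le\frac1{hK}.
\]
Let $\bar Y_j$ be the conditional mean of $Y_j$ given the past. Apply \eqref{eq:trunc} to
every block, and sum \eqref{eq:interp} over the completed iterations:
\[
\Big|\sum_j\alpha_j\bar Y_j-G(\theta^t)\Big|
\le(56\tau^2+1120M\tau)J^32^{-J}\le\frac{2300J^3\tau^2}{\epsilon\,2^J}\le\frac\zeta{16}.
\]
The last step uses $2^J\ge4JK\ge4\cdot10^5J^3\tau^3/\zeta^2$ and $\zeta\le\epsilon$.

By \eqref{eq:moments}, Freedman's inequality applies to $\sum_j\alpha_j(Y_j-\bar Y_j)$
with $V=56\tau L^2/K$ and $B=14\tau L/(hK)=21\tau L/(\zeta K)$. For $x=\zeta/16$ we have
$2V+2Bx/3\le113\tau L^2/K$. So this sum exceeds $\zeta/16$ in absolute value with
probability at most $2\exp(-K\zeta^2/(28928\,\tau L^2))\le2e^{-\iota}$.

Outside the failure events, each coordinate of \eqref{eq:split} is at most
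$\zeta/8+\zeta/16+\zeta/16=\zeta/4$ in absolute value. Steps~2 and~5 have at most
$2TNS\Am$ failure events, of total probability at most $4TNS\Am e^{-\iota}=\delta/2$.
Adding the coupling error of Step~1 proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:sample}}

Work on the event of Lemma~\ref{lem:est}. Let $N_t$ be the number of agents with
$u_i^t\ne0$. If $N_t=0$, the parameter does not move and every coordinate of
$\nabla\Psi_\sigma(\theta^t)$ is at most $\zeta$. Then $\gap(\pi^t)\le\epsilon$ by
Lemma~\ref{lem:cert}.

If $N_t\ge1$, each of these agents raises one coordinate by $\eta=h/(4N)=\zeta/(6N)$, and
the true partial derivative in that coordinate exceeds $\zeta/2$. At every $\theta'$ we
have $\|hu^t\|_{\theta'}\le N_t\eta$. Since $1+2\lambda S+\lambda\le3$,
Lemma~\ref{lem:smooth} gives
\[
\Psi_\sigma(\theta^{t+1})-\Psi_\sigma(\theta^t)
\ge\frac{N_t\eta\zeta}2-\frac32N_t^2\eta^2\ge\frac{N_t\eta\zeta}4\ge\frac{\zeta^2}{24N}.
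\]
For every $\theta$, we have
$\Psi_\sigma(\theta)-\Psi_\sigma(0)\le C_\Phi+\epsilon\log(1+1/\sigma)$, where
$1/\sigma=6\tau S/\epsilon$. So $N_t\ge1$ in at most $T_2$ iterations.

The trajectory has length $2L(2K\lceil T/M\rceil+TJn)$. For $T=\lceil10T_2\rceil$ we have
$\epsilon T\ge1$, and hence $\lceil T/M\rceil\le7\epsilon T$. Also,
\[
L=\tilde O(\tau),\qquad
K=\tilde O\big(S^2\Am^2\tau(\tau^2+\epsilon S)/\epsilon^2\big),\qquad
n=\tilde O\big(\tau(\tau^2+\epsilon S)/\epsilon\big).
\]
The length is therefore $\tilde O(TS^2\Am^2\tau^2(\tau^2+\epsilon S)/\epsilon)$, which is
the stated bound. \qed

\section{PROOFS OF SECTION 5}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The uniform restarts give $D_u\le4/p$ and $\kappa_u\le1/p$. So
$\Lambda\le\log(8/p^2)$, and the claim about Algorithm~\ref{alg:oracle} follows from
Theorem~\ref{thm:oracle}.

Put $\gamma=1-p$, $x_i=\pi_i(1|s_x)$ and $y=\pi_1(1|s_y)$. The balance equations give
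$\nu(s_x)=p/4$, $\nu(s_y)=p/(4(1-\gamma y))$, and
\[
\rho=\frac{1+\gamma(x_1+x_2-\frac32x_1x_2)}4+\frac p{4(1-\gamma y)}.
\]
The gap exceeds $1/20$ in each of the following situations.
\begin{itemize}
\item[(i)] $y\le3/4$. Moving to $y=1$ gains at least $1/4-p$.
\item[(ii)] $x_1=x_2$ is within $1/10$ of $0$ or of $1$. Moving $x_1$ to the opposite
endpoint gains at least $(\gamma/4)(0.9)(0.35)>1/20$.
\end{itemize}

With two actions and learning rate $\beta$, the three algorithms act as follows on the
probability $v$ of action $1$ at a state $s$. Projected policy gradient adds
$\frac\beta2\,\partial\rho/\partial v$ and clips to $[0,1]$. Proximal-Q adds
$\frac\beta{2\nu(s)}\,\partial\rho/\partial v$ and clips. NPG adds
$\frac\beta{\nu(s)}\,\partial\rho/\partial v$ to $\log\frac v{1-v}$.

Let $B=\beta\gamma/4$ for the first algorithm and $B=\beta\gamma/p$ for the other two. By
symmetry, $x_1=x_2=x^t$ at every iteration $t$. The projected methods add
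$\frac B2(1-\frac32x^t)$ to $x^t$ before clipping, and NPG adds $B(1-\frac32x^t)$ to its
logit. While $y\le3/4$, each method increases $y$ by at most $8Bp$ per iteration.

Suppose that $B\le8\log(1/p)$. Since $y$ starts at $1/2$, situation (i) holds for all
$t\le1/(32Bp)$, which covers the claimed range.

Suppose that $B>8\log(1/p)$, so that $B>18$. Situation (i) holds at $t=0$. For the
projected methods, $x^t$ alternates between $1$ and $0$ from $t=1$ on, so (ii) holds.

For NPG, let $z^t=B^{-1}\log(x^t/(1-x^t))$. Then $z^1=1/4$ and
$z^{t+1}=z^t+1-\frac32x^t$. Compare $z^t$ with the periodic sequence $\bar z^t$ given by
$\frac14,-\frac14,\frac34,\frac14,\dots$, which satisfies
$\bar z^{t+1}=\bar z^t+1-\frac32\ind\{\bar z^t>0\}$. If $|z^t-\bar z^t|\le1/8$, then
$|x^t-\ind\{\bar z^t>0\}|\le e^{-B/8}<p$. In that case (ii) holds, and the distance
between the two sequences grows by at most $3p/2$. By induction, (ii) holds for all
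$1\le t\le1/(12p)$, which again covers the claimed range.
\end{proof}

\end{document}
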